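# LEARNING TO DETECT SIGNALS WITHOUT A TEACHER AND WITHOUT WORKING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fralick showed that a detector loses little by keeping to a finite list of $Q$ decision rules, and he used $Q-1$ real-valued registers to choose among them. We ask whether a time-invariant machine with only $Q$ *states*, one for each rule, can make the choice from unclassified observations, and how long it must take.

The main results concern a signal that occurs with known probability in known Gaussian noise. It lies in a compact subset of $\mathbb R^d$ that has interior points and omits the origin; $d$ is fixed and $Q$ is large. The benchmark is the worst-case excess risk of the best $Q$ rules when the choice among them is made with knowledge of the signal. For $d\ge3$ and any fixed $\eta>0$, a $Q$-state machine can come within a factor $1+\eta$ of this benchmark, and the least number of observations required is $\exp(\Theta(\log^2Q))$. We also determine the order of the minimax excess risk after any number $n\ge Q^{16}$ of observations when $d\ne2$. For $d=2$ our risk bounds differ by a factor of order at most $\log Q$.

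Finally, for compact families of mutually absolutely continuous observation laws, continuous in total variation, we give a necessary and sufficient condition for one state per rule to suffice in the steady state for all continuous losses.

## I. INTRODUCTION

This report compares the memory needed to learn a decision rule with the memory needed to name it.

### A. The Detection Problem

Independent observations $X_1,X_2,\dots$ in $\mathbb R^d$ have the law
$$P_s=(1-p)\,N(0,I)+p\,N(s,I).$$
The probability $p\in(0,1)$ is known. The signal $s$ is an unknown member of a compact set $K$ with nonempty interior and $0\notin K$. No teacher says which observations contain it. Any known nonsingular noise covariance reduces to this case by whitening.

A *rule* is a measurable function $\varphi:\mathbb R^d\to[0,1]$, the probability of declaring the signal present. A miss costs $1$ and a false alarm costs $L>0$. Write $\rho(\varphi|s)$ for the average risk, and define the excess risk
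$$\mathcal E(\varphi,s)=\rho(\varphi|s)-\min_{\varphi'}\rho(\varphi'|s)\le B:=1+L .$$
A detector that is told $s$, but must choose from a list of $Q$ rules, can guarantee at best
$$R_0(Q)=\inf_{\varphi_1,\dots,\varphi_Q}\ \sup_{s\in K}\ \min_q\mathcal E(\varphi_q,s).$$

### B. Machines With Finitely Many States

A *$Q$-state machine* starts in a fixed state $M_0$. It draws $M_k$ from a law that depends on $(M_{k-1},X_k)$ but not on $k$. Each state $q$ carries a rule $\varphi_q$, and $\varphi_{M_k}$ classifies $X_{k+1}$. Only the states are counted as memory. Put
$$R(Q,n)=\inf_{\text{machines}}\ \sup_{s\in K}\ \sup_{k\ge n}E_s\,\mathcal E(\varphi_{M_k},s).$$
Then $R(Q,n)\ge R_0(Q)$, and $R(Q,n)$ is nonincreasing in $n$.

Positive constants $c,C$ depend only on $d,K,p,L$, and also on $\eta$ when so subscripted. The symbol $\asymp$ means equality up to such constants. We fix $A$ with $|s|\le A-1$ on $K$ and write
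$$\lambda=\log Q,\qquad \kappa=1\ \ (d\ge3),\qquad \kappa=2\ \ (d=2).$$
Except in Chapter V and Appendix D, $Q$ is assumed sufficiently large.

### C. Related Work

Theorem 1 of Fralick [Ref. 1] says, in our notation, that $R_0(Q)\to0$. His learning system stores posterior weights on a grid as real numbers, and he leaves the optimum finite-memory system as an open problem.

His Theorem 2 asserts that the posterior settles on the grid point of least risk. For a fixed loss this can fail, because a misspecified posterior follows Kullback–Leibler divergence [Ref. 2]. For example, take $d=1$, $p=1/2$, true signal $2$ and grid $\{1,3\}$. The Bayes threshold is $s/2+(\log L)/s$. The unique best grid point is therefore $1$ for $L=e$ and $3$ for $L=e^3$, while the posterior does not depend on $L$.

Hellman and Cover [Ref. 3] solved the finite-state problem for two simple hypotheses. Yakowitz [Ref. 4] showed that one state per hypothesis often suffices for finitely many simple hypotheses. The closest result to ours is Hellman's [Ref. 5]: for a scalar Gaussian mean, a $Q$-state machine approaches the mean-squared error of the best $Q$-level quantizer as the number of observations tends to infinity. For the bias of a coin this fails, and the optimal error has order $1/Q$ [Refs. 6–8]. Reference 9 surveys the field.

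Wu, Wang and Deng [Ref. 10] recently treated Gaussian mean vectors for machines with a free clock and a known horizon. In fixed dimension their minimax error has order $Q^{-2/d}+1/n$. Our machines have no clock, and we reach the benchmark within $1+\eta$ rather than within a constant factor.

Several of our tools are borrowed.

- Moving only on rare observations, and balancing the flow across a cut, come from Refs. 3 and 5.
- The counter of Section II.C is a relative of those in Refs. 5, 6 and 11.
- Learning residues from fine to coarse scales appears in Ref. 10 and in phase estimation [Ref. 12].
- The use of spanning trees for lower bounds is due to Leighton and Rivest [Ref. 7].

### D. Organization, Approach, and Significant Results

Chapter II develops the components of the machines. Chapter III bounds $R(Q,n)$. For $d\ge3$ and $n\ge Q^{16}$ the result is
$$R(Q,n)\asymp\Big[\frac1Q\Big(1+\frac{\log Q}{\sqrt{\log n}}\Big)\Big]^{2/d}.$$

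Chapter IV contains the main theorem. For $d\ge3$, the least $n$ with $R(Q,n)\le(1+\eta)R_0(Q)$ is $\exp(\Theta(\log^2Q))$. The same $Q$ appears on both sides, so no state is set aside for computation. The machine computes in states whose rules are useless for the true signal.

Chapter V treats the steady state for general observation laws. In particular, $\lim_nR(Q,n)=R_0(Q)$ for every $Q$ and $d$ in the model above. The longer proofs are in the appendices.

## II. DEVELOPMENT OF THE LEARNING SYSTEM

This chapter relates excess risk to distance between signals and then builds a procedure for measuring the signal.

### A. The Excess Risk

**Lemma 1.** The following hold for all rules $\varphi$ and all $s,s'\in K$.

(a) $\sqrt{\mathcal E(\varphi,s)}\le\sqrt{\mathcal E(\varphi,s')}+C|s-s'|$.

(b) $\mathcal E(\varphi,s)+\mathcal E(\varphi,s')\ge\Psi(s,s')$, where $\Psi$ is continuous, independent of $\varphi$, and positive whenever $s/|s|\ne s'/|s'|$.

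(c) There is a closed cube $U\subset K$ such that $\Psi(s,s')\ge c|s-s'|^2$ on $U\times U$.

(d) $R_0(Q)\asymp Q^{-2/d}$.

The proof is in Appendix A.

### B. Programs Driven by Rare Observations

Fix $T,Y\ge1$, and let $\mathbf e_i$ be the coordinate vectors. For $|y|\le Y$ define
$$b_y(x)=\frac1{2d}\sum_{z\in\{\pm T\mathbf e_i\}}\exp\Big(|z+y|^2-(T+Y)^2-\tfrac12|x-2(z+y)|^2\Big)\in[0,1].$$
Under $N(s,I)$, the mean of $e^{-|X-m|^2/2}$ is $2^{-d/2}e^{-|s-m|^2/4}$. Hence
$$W_s(y):=E_s\,b_y(X)=g(s)\big(e^{\langle y,s\rangle}+\zeta(s)\big),\tag{2.1}$$
where
$$\zeta(s)=\frac{(1-p)\,d\,e^{|s|^2/4}}{p\sum_i\cosh(Ts_i)},\qquad g(s)\zeta(s)=(1-p)2^{-d/2}e^{-(T+Y)^2}.$$
Since $K$ is bounded and stays away from the origin, on $K$ we have
$$\zeta\le Ce^{-cT},\qquad \log\zeta\text{ is }CT\text{-Lipschitz},\qquad W_s(y)\ge ce^{-(T+Y)^2}.\tag{2.2}$$

A *program* has finitely many working states, one of which is the start. Each working state has finitely many *moves*. Move $j$ has a vector $y_j$, a coefficient $c_j>0$ with $\sum_jc_j=1$, and a destination. The destination is a working state or a labelled exit, and it may be drawn with fixed probabilities. When the program is *run with a positive weight function* $W$, move $j$ is chosen with probability proportional to $c_jW(y_j)$.

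A machine runs the program with weights $W_s$ by making move $j$ with probability $c_jb_{y_j}(X)$ on observing $X$, and waiting otherwise. The mean wait for a move is at most $1/\min_yW_s(y)$.

### C. Measuring One Coordinate

Fix $t\ge1$. For a weight function $W$ put
$$w_i=\frac1t\log\frac{W(t\mathbf e_i)}{W(0)}.\tag{2.3}$$
For the weights (2.1) with large $T$, this is close to $s_i$.

A *meter* for $w_i$ is a program with $k+1$ working states. These are the levels $-A,-A+\beta,\dots,A$, where $\beta=2A/k$. At level $z$ there are two moves: "high," with vector $t\mathbf e_i$, and "low," with vector $0$. Their coefficients are in the ratio $e^{-tz}:1$.

After either move, the meter exits with reading $z$ with probability $Q^{-5}$. Otherwise it stays put with probability $1/2$, and with probability $1/2$ it steps up after "high" or down after "low." A step beyond either end is cancelled. The expected number of moves is $Q^5$.

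**Lemma 2.** Suppose $|w_i|\le A$ and $k+1\le Q$. Then the law of the reading is within $Q^{-3}$, in total variation, of a law $\pi$ satisfying
$$\pi\{|z-w_i|>2\beta+x\}\le e^{-tx^2/(2\beta)}\qquad(x\ge0).$$

The proof is in Appendix A.

### D. Learning the Fine Digits First

**Lemma 3.** Let $d\ge2$, $h\ge1/Q$, and $\Delta=2^Jh\le20A$ for an integer $J\ge4$. There is a program, using only the vectors $0$ and $t\mathbf e_i$, with at most
$$Ch^{-d}\big(\Delta^{d-1}+\lambda^\kappa/t\big)\tag{2.4}$$
working states. Its exits are the $(\Delta/h)^d$ classes of $h\mathbb Z^d$ modulo $\Delta\mathbb Z^d$.

If (2.4) is at most $Q$ and $w\in[-A,A]^d$, the program makes at most $Q^6$ moves on average. With probability at least $1-Q^{-2}$, its exit class then contains a point $a$ with $|a-w|_\infty\le h$.

*Proof.* Put $r_j=2^jh$. In rounds $j=3,\dots,J-1$, measure each $w_i$ in turn with a meter having
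$$k_j=\Big\lceil C\Big(\frac1{r_j}+\frac{\lambda}{tr_j^2}\Big)\Big\rceil .$$
Choose $C$ so that $2\beta\le r_j/32$ and $t(r_j/32)^2/(2\beta)\ge3\lambda$.

In round 3, round the reading to the nearest multiple $a_i$ of $h$, and retain only $a_i$ modulo $r_4$. In round $j\ge4$, take the member of the retained class modulo $r_j$ that is nearest to the reading, and retain it modulo $r_{j+1}$.

Round $j$ uses at most $d(2r_j/h)^d(k_j+1)$ states. The total is at most
$$Ch^{-d}\sum_j\big(r_j^{d-1}+\lambda r_j^{d-2}/t\big).$$
Since $J\le C\lambda$, this gives (2.4).

If (2.4) is at most $Q$, Lemma 2 applies to every meter. A reading in round $j$ then errs by more than $r_j/16$ with probability at most $2Q^{-3}$. If no reading does, then $|a_i-w_i|\le h$. Every later reading is then within $r_j/8$ of $a_i$, so every later round selects $a_i$ itself. The failure probability is at most $2dJQ^{-3}\le Q^{-2}$, and the mean number of moves is at most $dJQ^5\le Q^6$. ∎

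### E. Summary of Chapter II

The large meters are used while few digits are stored. Raising $t$ shrinks the meters, at the price of waiting for rarer observations.

## III. PERFORMANCE OF FINITE-STATE SYSTEMS

We now determine how memory and learning time trade against each other.

### A. The Performance Bounds

**Theorem 1.** In the model of Section I.A, let $Q$ be sufficiently large and $n\ge Q^{16}$. If $d=1$, then
$$R(Q,n)\asymp\frac1{Q^2}+\frac1{Q\sqrt{\log n}}.$$
If $d\ge2$, then
$$c\Big[\frac1Q\Big(1+\frac{\log Q}{\sqrt{\log n}}\Big)\Big]^{2/d}\le R(Q,n)\le C\Big[\frac1Q\Big(1+\frac{\log^\kappa Q}{\sqrt{\log n}}\Big)\Big]^{2/d}.$$
The two sides have the same order for $d\ge3$.

The lower bounds are proved in Appendix B.

### B. Systems Attaining the Upper Bounds

Take $Y=t$ and $T=C_1t$. By (2.1), the quantity (2.3) is
$$w_i(s)=s_i+t^{-1}\big[\log(1+\zeta(s) e^{-ts_i})-\log(1+\zeta(s))\big].$$
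By (2.2), we may fix $C_1$ so that $\zeta$ and $\zeta e^{-ts_i}$ are at most $Ce^{-t}$ on $K$. Their logarithms are $Ct$-Lipschitz. Thus both the size and the Lipschitz constant of $w(s)-s$ are at most $Ce^{-t}$.

Set $t=\sqrt{\log n}/(2C_1+2)$. For large $Q$,
$$w(s)\in[-A,A]^d,\qquad |s-s'|\le2|w(s)-w(s')|,\qquad W_s(y)\ge n^{-1/2}.$$

Make each exit an absorbing state. A program averaging at most $Q^6$ moves is unfinished at time $n$ with probability at most $Q^6n^{-1/2}\le Q^{-2}$.

To an exit that estimates $w(s)$ by $a$, attach the Bayes rule of a point $\hat s\in K$ minimizing $|w(\hat s)-a|$. Then $|\hat s-s|\le4|a-w(s)|$. By Lemma 1(a), the excess risk is at most $C|a-w(s)|^2$.

For $d=1$, use one meter with $k+1=\lfloor Q/2\rfloor$. Lemma 2 bounds the excess risk by $C(\beta^2+\beta/t+Q^{-2})$, as required.

For $d\ge2$, use Lemma 3 with
$$h=C_2\big[(1+\lambda^\kappa/t)/Q\big]^{1/d},\qquad 10A\le\Delta<20A.$$
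For large $C_2$, the working states and exits number at most $Q$ together. On success the exit class determines $a$, because $|a|_\infty\le A+h$. The excess risk is at most $Ch^2+2BQ^{-2}\le C'h^2$. ∎

### C. Summary of Chapter III

For $d\ge3$ and polynomial $n\ge Q^{16}$, the optimum risk has order $(\sqrt{\log Q}/Q)^{2/d}$. For $d=1$, reaching the order of $R_0(Q)$ takes $\exp(\Theta(Q^2))$ observations.

## IV. REALIZABILITY WITHOUT WORKING MEMORY

The machines of Chapter III lose a constant factor in risk. We now remove that factor without adding any states.

### A. The Main Theorem

Let $N(Q,\eta)$ be the least $n$ for which $R(Q,n)\le(1+\eta)R_0(Q)$.

**Theorem 2.** In the model of Section I.A, fix $\eta>0$. If $d\ge3$, then for all sufficiently large $Q$,
$$\exp(c_\eta\log^2Q)\le N(Q,\eta)\le\exp(C_\eta\log^2Q).$$
If $d=2$, the same holds with $\log^4Q$ in the upper bound.

For the lower bound, suppose $R(Q,n)\le(1+\eta)R_0(Q)$, and put $n'=\max(n,Q^{16})$. Theorem 1 and Lemma 1(d) give $\log n'\ge c_\eta\lambda^2$. For large $Q$ this forces $n'=n$.

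For the upper bound we may assume $\eta\le1$. The construction follows, and its analysis is completed in Appendix C.

### B. Two Sets of Idle States

Choose rules $\varphi_1,\dots,\varphi_Q$ with $\sup_s\min_q\mathcal E(\varphi_q,s)\le(1+\eta/4)R_0(Q)$. Call $q$ *good at $s$* if
$$\mathcal E(\varphi_q,s)\le(1+\eta/2)R_0(Q).$$
By Lemma 1(a) and (d), there is $h=c_\eta Q^{-1/d}$ such that a best rule of the list at $s'\in K$ is good at every $s\in K$ with $|s-s'|\le4\sqrt d\,h$.

Let $v$ be a unit vector orthogonal to the centre of $U$. Choose closed cubes $U_1,U_2\subset U$ with $\langle v,\cdot\rangle$ positive on $U_1$ and negative on $U_2$. Let $O_i$ be the set of indices that are good somewhere on $U_i$.

By Lemma 1(b)–(d), each index is good on a subset of $U$ of diameter at most $CQ^{-1/d}$. These subsets cover $U_i$, so
$$|O_i|\ge c_1Q.$$

There is also $c_2>0$ such that, for large $Q$ and any $q$ good at $s\in K$,
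$$q\in O_1\Rightarrow\langle v,s\rangle>c_2,\qquad q\in O_2\Rightarrow\langle v,s\rangle<-c_2.\tag{4.1}$$
Indeed, for small $c_2$, no $s\in K$ with $\langle v,s\rangle\le c_2$ has the direction of a point $s'\in U_1$. On the compact set of such pairs, $\Psi$ has a positive minimum. This minimum exceeds $3R_0(Q)$ for large $Q$, so no index is good at both points. The argument for $O_2$ is the same. In particular, $O_1$ and $O_2$ are disjoint.

### C. A Program That Selects a Rule

Take the program of Lemma 3 with $\Delta\le1$, and turn each exit class into a working state. Give that state one move for each member $a'$ of the class in $[-A,A]^d$. The move has vector $ta'$ and coefficient proportional to $e^{-t|a'|^2/2}$. It exits with the index of a best rule at a point of $K$ nearest to $a'$.

The number of working states still has the form (2.4). Choose $\Delta$ within a factor two of a small constant depending on $\eta$, and then take $t=C_\eta\lambda^\kappa\ge\lambda$. In this way we can arrange that there are at most $c_1Q$ working states and that
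$$2(3A/\Delta)^de^{-t\Delta^2/4}\le Q^{-2}.\tag{4.2}$$

**Lemma 4.** Suppose that, on the vectors used, $W(y)$ is proportional to $e^{\langle y,s\rangle}(1+\xi(y))$ with $s\in K$ and $0\le\xi\le h$. Then the program averages at most $2Q^6$ moves, and its exit label is good at $s$ with probability at least $1-2Q^{-2}$.

*Proof.* We have $|w-s|_\infty\le h$. If the program of Lemma 3 succeeds, its class contains a point $a\in[-A,A]^d$ with $|a-s|\le2\sqrt d\,h\le\Delta/4$. All other members are at least $3\Delta/4$ from $s$.

The last move chooses $a'$ with probability proportional to $e^{-t|a'-s|^2/2}(1+\xi(ta'))$. By (4.2), it chooses $a$ except with probability $Q^{-2}$. A point of $K$ nearest to $a$ is within $4\sqrt d\,h$ of $s$, so the label is good. Only one move has been added to the program of Lemma 3. ∎

### D. The Machine

Define $\Gamma,\omega,\sigma$ by
$$\Gamma=2e^{\sqrt dA^2t},\qquad \omega=Q^{-10}/\Gamma,\qquad e^{-2c_2\sigma}=\omega Q^{-2}/\Gamma .$$
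Put $y^{(1)}=-\sigma v$, $y^{(2)}=\sigma v$ and $Y=\sigma+\sqrt dAt$. By (2.2), we may take $T=CY$ so that $\zeta(s)e^{AY}\le h$ on $K$. All of $\sigma,Y,T$ are $O(t)$.

The states are $1,\dots,Q$, and state $q$ carries the rule $\varphi_q$. For $i=1,2$, identify the working states of a copy of the program with distinct members of $O_i$, called the *hosts* of copy $i$. An exit labelled $q$ leads to state $q$. On observing $X$, the machine does exactly one of the following.

1. From any state, and for each $i=1,2$, it *restarts* at the start of copy $i$ with probability $\frac\omega4b_{y^{(i)}}(X)$.
2. From a host of copy $i$, it makes move $j$ of the hosted state with probability $\frac12c_jb_{y^{(i)}+y_j}(X)$.
3. Otherwise it stays where it is.

The shifts $y^{(i)}$ make the speed of each copy depend on the signal. When a rule in $O_1$ is needed, (4.1) shows that copy 1 is almost frozen, and restarts go to the fast copy 2. The roles are reversed when a rule in $O_2$ is needed. Appendix C makes this quantitative.

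### E. Summary of Chapter IV

One state can hold the answer for some signals and serve as workspace for others. For $d\ge3$, a machine built in this way has a learning time whose logarithm is of optimal order.

## V. STEADY-STATE PROPERTIES FOR GENERAL OBSERVATIONS

We now drop the Gaussian assumption and ask when one state per rule suffices if time is unlimited.

### A. A Necessary and Sufficient Condition

Let $\Theta$ be a compact metric space. Let the laws $P_\theta$, $\theta\in\Theta$, be mutually absolutely continuous and continuous in total variation. Write $P_\mu=\int P_\theta\,d\mu(\theta)$.

**Theorem 3.** The following are equivalent.

(i) For every $Q$, all continuous losses $f_1,\dots,f_Q:\Theta\to\mathbb R$ and every $\eta>0$, there are a $Q$-state machine and an $n$ such that
$$E_\theta f_{M_k}(\theta)\le\min_qf_q(\theta)+\eta\qquad(\theta\in\Theta,\ k\ge n).$$

(ii) No probability measures $\mu,\nu$ on $\Theta$ with disjoint supports satisfy $D^{-1}P_\nu\le P_\mu\le DP_\nu$ for a finite constant $D$.

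The proof is in Appendix D. With $f_q$ the risk of the $q$th rule, (i) gives the selection of a least-risk rule that Fralick's Theorem 2 sought, to any tolerance.

### B. Examples

**1. A signal in Gaussian noise.** The density of $P_\mu$ relative to the noise is $\int e^{\langle s,x\rangle}d\tilde\mu(s)$, where $\tilde\mu=(1-p)\delta_0+pe^{-|s|^2/2}\mu$. Its exponential growth rates along rays determine the convex hull of $\{0\}\cup\operatorname{supp}\mu$.

Two mixtures with bounded ratios therefore have the same hull. A nonzero extreme point of that hull lies in both supports. Hence (ii) holds, and
$$\lim_{n\to\infty}R(Q,n)=R_0(Q)\qquad\text{for every }Q\ge1\text{ and }d\ge1 .$$

**2. A Rayleigh-fading signal of unknown frequency.** For a signal of known power and known probability of occurrence in complex white Gaussian noise, the density relative to the noise is
$$1-p+p\alpha\exp\big(\beta|\langle x,u_\theta\rangle|^2\big).$$
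Here $\alpha,\beta>0$ are constants and $u_\theta$ is a unit vector depending continuously on the frequency. Suppose no two $u_\theta$ are parallel.

Along $x=ru_\theta$, the logarithm of the mixture density is asymptotic to $\beta r^2$ exactly when $\theta\in\operatorname{supp}\mu$. Thus (ii) holds.

**3. An unknown a priori probability.** Two laws that differ only in $p\in(0,1)$ have bounded ratios, so (ii) fails.

### C. Summary of Chapter V

One state per rule suffices for all continuous losses exactly when mixtures over disjoint closed sets are never within constant factors of each other.

## VI. SUMMARY OF RESULTS AND SUGGESTIONS FOR FUTURE WORK

### A. Results

For the model of Section I.A we have shown the following.

1. In the steady state, $Q$ states approach the risk of the best $Q$ rules chosen with knowledge of the signal.
2. For $d\ge3$, coming within a factor $1+\eta$ of that risk takes $\exp(\Theta(\log^2Q))$ observations.
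3. For $d\ne2$, the order of the optimum risk is determined for large $Q$ and all $n\ge Q^{16}$.

### B. Problems for Additional Research

1. For $d=2$ we have only placed $\log N(Q,\eta)$ between the orders $\log^2Q$ and $\log^4Q$.
2. For $d=1$ we have found the time needed to reach a constant multiple of $R_0(Q)$, but not $(1+\eta)R_0(Q)$ for small $\eta$.
3. Shorter learning sequences, growing dimension, and the learning time with unknown $p$ are not treated.

## APPENDIX A. PROOFS OF LEMMAS 1 AND 2

### 1. Proof of Lemma 1

Let $\gamma=N(0,I)$ and $D_s(x)=pe^{\langle s,x\rangle-|s|^2/2}-L(1-p)$. Then
$$\rho(\varphi|s)=p-\int\varphi D_s\,d\gamma,\qquad \mathcal E(\varphi,s)=\int(D_s^+-\varphi D_s)\,d\gamma .$$
The Bayes rule is the indicator of $\{\langle u,x\rangle>\tau\}$, where
$$u=\frac s{|s|},\qquad \tau=\frac{|s|}2+\frac{\log(L(1-p)/p)}{|s|}.$$

(a) The Bayes risk is smooth for $s\ne0$. The second derivatives of $\rho(\varphi|\cdot)$ are bounded uniformly in $\varphi$, since those of the Gaussian density are integrable. Let $r_0=\frac12\min_K|s|$. For $s'\in K$ and $|v|\le r_0$,
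$$0\le\mathcal E(\varphi,s'+v)\le\mathcal E+\langle\nabla\mathcal E,v\rangle+C|v|^2,$$
with $\mathcal E$ and $\nabla\mathcal E$ evaluated at $s'$.

Taking $v$ opposite to the gradient, with length $r_0\sqrt{\mathcal E/B}$, gives $|\nabla\mathcal E|\le C\sqrt{\mathcal E}$. (If $\mathcal E=0$, the gradient vanishes.) This proves (a) for $|s-s'|\le r_0$. For larger distances use $\mathcal E\le B$.

(b) The sum of the two excess risks is at least
$$\Psi(s,s')=\int\big[D_s^++D_{s'}^+-(D_s+D_{s'})^+\big]d\gamma=\int_{D_sD_{s'}<0}\min(|D_s|,|D_{s'}|)\,d\gamma .$$
The first expression is continuous. The second is positive when the two Bayes half-spaces differ.

(c) Choose an interior point of $K$ at which $d\tau/d|s|\ne0$. On a small cube $U$ about it,
$$\langle u,u'\rangle\ge\tfrac12,\qquad |s-s'|\le C(|u-u'|+|\tau-\tau'|).$$
Consider a line $x_0+ru$ with $x_0\perp u$ and $|x_0|\le1$. Along it, $D_s$ and $D_{s'}$ increase in $r$. They vanish at $r=\tau$ and $r=\tau+\ell(x_0)$ respectively, where
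$$\ell(x_0)=\frac{\tau'-\tau\langle u,u'\rangle-\langle u',x_0\rangle}{\langle u,u'\rangle}.$$
The segment between these zeros lies in a fixed bounded region. There both derivatives and the Gaussian density are at least $c$. Hence
$$\Psi\ge c\int\ell(x_0)^2dx_0\ge c\big[(\tau'-\tau\langle u,u'\rangle)^2+1-\langle u,u'\rangle^2\big]\ge c|s-s'|^2 .$$
The last step uses $1-\langle u,u'\rangle=|u-u'|^2/2$. For $d=1$ there is only the line with $x_0=0$.

(d) For the upper bound, apply (a) to the Bayes rules of a $CQ^{-1/d}$-net of $K$. For the lower bound, take $Q+1$ points of $U$ separated by $cQ^{-1/d}$. Two of them share a best rule from the list, and (b) and (c) apply. ∎

### 2. Proof of Lemma 2

Write $w=w_i$. At level $z$, the probability of "high" is $q(z)=1/(1+e^{t(z-w)})$, which decreases in $z$. Let $\pi$ be the stationary law of the walk without exits. Then
$$\frac{\pi(z+\beta)}{\pi(z)}=\frac{q(z)}{1-q(z+\beta)}\le e^{-t(z-w)}.$$
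Thus $\pi(z+j\beta)\le\pi(z)e^{-t\beta j(j-1)/2}$ for $z>w$. Taking $j=\lfloor x/\beta\rfloor+2$ and summing gives
$$\pi\{z>w+2\beta+x\}\le e^{-tx^2/(2\beta)}\,\pi\{z>w\}.$$
The symmetric bound holds on the left. Adding the two proves the tail estimate.

Couple the walk to a stationary copy. Until they meet, let a fair coin decide which copy attempts a step. Their distance $m$, measured in levels, falls by one with probability at least $1/2$, and otherwise rises by at most one. The function $m(2k+1-m)$ is nondecreasing on $\{0,\dots,k+1\}$, and so it has drift at most $-1$. The mean meeting time is therefore at most $k(k+1)$.

The exit time is independent of the walk and takes each value with probability at most $Q^{-5}$. It precedes the meeting with probability at most $k(k+1)Q^{-5}\le Q^{-3}$. ∎

## APPENDIX B. PROOF OF THE LOWER BOUNDS IN THEOREM 1

Suppose a $Q$-state machine has excess risk at most $\epsilon$ for all $s\in K$ and all times $k\ge n$. By Lemma 1(d), $\epsilon\ge cQ^{-2/d}\ge cQ^{-2}$.

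### 1. Reduction to a Stationary Chain

Choose a ball $\mathcal B$ about the origin, of radius $C\sqrt{\log n}$, with $P_s(\mathcal B^c)\le n^{-5}$ on $K$. Condition every observation to lie in $\mathcal B$. At each step, also reset the machine to its initial state with probability $\alpha=1/(nQ^2)$. The transition matrix becomes
$$\Pi_s(i,j)=\frac1{Z(s)}\int_{\mathcal B}a_{ij}(x)f_s(x)\,d\gamma(x),\qquad f_s(x)=(1-p)e^{|s|^2/2}+pe^{\langle s,x\rangle},$$
where $Z(s)=\int_{\mathcal B}f_s\,d\gamma$ and the functions $a_{ij}\ge0$ do not depend on $s$.

The set of positive entries is independent of $s$. After unreachable states are deleted, the chain is irreducible. For $x\in\mathcal B$, the function $\log f_s(x)$ is convex in $s$ and $C\sqrt{\log n}$-Lipschitz on $U$. Consequently, with $\Lambda=C\sqrt{\log n}$,
$$\Pi_s(i,j)\le e^{\Lambda|s-s'|}\,\Pi_{s'}(i,j)\qquad(s,s'\in U).\tag{B.1}$$

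The stationary law $\pi_s$ is the law of the original machine after $G$ conditioned observations, where $\Pr(G=m)=\alpha(1-\alpha)^m$. We have $\Pr(G<n)\le Q^{-2}$. The conditioning changes this law by at most $n^{-5}EG\le Q^{-2}$. So the stationary excess risk is at most $\epsilon+2BQ^{-2}\le C\epsilon$.

Let $x_q$ minimize $\mathcal E(\varphi_q,\cdot)$ on $U$. Lemma 1(b) and (c) give
$$\sum_q\pi_s(q)|x_q-s|^2\le\delta^2:=C\epsilon\qquad(s\in U).$$
If $\delta>Q^{-1/(2d)}$, the claimed bounds already hold. Assume otherwise.

Take a grid $\mathcal Z\subset U$ of spacing $6\delta$, with $|\mathcal Z|\ge c\delta^{-d}$. Assign each state $q$ to a grid point nearest $x_q$, and let $S_z$ be the set assigned to $z$. Put $m(z,z')=|z-z'|/(6\delta)$. Rounding at most doubles the distance to any grid point, so
$$\sum_zm(z,z')^2\,\pi_{z'}(S_z)\le\tfrac19\qquad(z'\in\mathcal Z).\tag{B.2}$$
In particular, $\pi_z(S_z)\ge8/9$.

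### 2. The Bound for $d\ge2$

Summing (B.2) over $z'$ shows that at least half of the points $z$ satisfy
$$\sum_{z'}m(z,z')^2\pi_{z'}(S_z)\le\tfrac29.$$
Fix such a $z$. For integers $k\ge0$ define
$$\chi_k(z')=3m(z,z')^2e^{-2k\Lambda|z-z'|},\qquad V_k=\Big\{q:\ \pi_z(q)>\sum_{z'\ne z}\chi_k(z')\pi_{z'}(q)\Big\}.$$
The sets $V_k$ increase with $k$. The set $V_0$ meets $S_z$, because $8/9>3\cdot2/9$.

*If $V_k$ is not the whole state space, then $V_{k+1}\ne V_k$.* To see this, let $I(s)$ be the stationary flow out of $V_k$, which equals the flow into $V_k$. Computing it as the outflow, and using irreducibility and (B.1), gives
$$I(z)>\sum_{z'\ne z}\chi_k(z')e^{-\Lambda|z-z'|}I(z').$$
If $V_{k+1}=V_k$, computing it as the inflow gives
$$I(z)\le\sum_{z'\ne z}\chi_{k+1}(z')e^{\Lambda|z-z'|}I(z').$$
The two right sides are equal, which is a contradiction.

Let $m_*=\operatorname{diam}U/(6\delta)$ and $k_*=\log m_*/(\Lambda\operatorname{diam}U)$. For $k\le k_*$ and $m=m(z,z')\in[1,m_*]$,
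$$\log\chi_k(z')\ge\log3+2\log m-2m\,\frac{\log m_*}{m_*}>0 .$$
The last inequality holds because the middle expression is concave in $m$ and positive at both endpoints.

Thus, for $k\le k_*$, each $q\in V_k$ has $\pi_z(q)>\pi_{z'}(q)$ for all $z'\ne z$. It follows that $V_k$ is not the whole space. It also follows that the sets belonging to different points $z$ are disjoint. Therefore
$$Q\ge\tfrac12|\mathcal Z|\,(1+\lfloor k_*\rfloor)\ge c\,\delta^{-d}\big(1+\lambda/\sqrt{\log n}\big).$$
Since $\delta^2=C\epsilon$, this is the required bound.

### 3. The Bound for $d=1$

We use the Markov chain tree theorem [Ref. 7]. It states that the stationary probability of a state $q$ in an irreducible finite chain is proportional to the sum, over spanning trees directed toward $q$, of the products of their transition probabilities.

Form these sums $F_q(s)$ with the edge weights $Z(s)\Pi_s(i,j)$, and put $F=\sum_qF_q$. All trees have the same number of edges, so $\pi_s(q)=F_q(s)/F(s)$. Log-convexity is preserved by sums, integrals and products. Hence $F(s)\pi_s(S_z)$ is log-convex in $s$. Also, $u=\log F$ is $CQ\Lambda$-Lipschitz on $U$.

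At an interior grid point $z$, (B.2) gives $\pi_z(S_z)\ge8/9$ and $\pi_{z\pm6\delta}(S_z)\le1/9$. Log-convexity then yields
$$u(z+6\delta)-2u(z)+u(z-6\delta)\ge2\log8 .$$
The sum over $z$ telescopes, giving $c/\delta\le CQ\Lambda\delta$. Thus $\epsilon\ge c/(Q\sqrt{\log n})$. Together with $\epsilon\ge cQ^{-2}$, this completes the proof. ∎

## APPENDIX C. PROOF OF THE UPPER BOUND IN THEOREM 2

Fix $s\in K$, and put $G_i=W_s(y^{(i)})$. Copy $i$ runs with the weight function $y\mapsto W_s(y^{(i)}+y)$. By (2.1) and the choice of $T$, this function satisfies the hypothesis of Lemma 4. Every program vector $y_j$ has length at most $\sqrt dAt$, so
$$G_i/\Gamma\le W_s(y^{(i)}+y_j)\le\Gamma G_i .$$

At each step a restart occurs with probability $r=\omega(G_1+G_2)/4\le1/2$, whatever the state. Call the chain conditioned on no restart the *free chain*. In the free chain, a host of copy $i$ makes a move with probability between $G_i/(2\Gamma)$ and $\Gamma G_i$.

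Condition on the last restart. From any initial state, the law of $M_k$ is then within $(1-r)^k$ of the outcome of the following experiment. Choose $i$ with probability $G_i/(G_1+G_2)$. Run the free chain from the start of copy $i$ for an independent number $H$ of steps, where $\Pr(H=m)=r(1-r)^m$.

The outcome is good at $s$ unless one of four events occurs.

1. *The chosen copy has $G_i<Q^{-2}(G_1+G_2)$.* This has probability at most $Q^{-2}$.

2. *Event 1 does not occur, but the program is unfinished at time $H$.* Its mean duration is at most $4Q^6\Gamma/G_i$, and $\Pr(H=m)\le r$ for all $m$. The probability is therefore at most
$$4rQ^6\Gamma/G_i\le\omega Q^8\Gamma=Q^{-2}.$$

3. *The exit label is not good at $s$.* By Lemma 4, this has probability at most $2Q^{-2}$.

4. *The program exits to a good state $q$, but a further move is made by time $H$.* Then $q$ is a host of some copy $l$. By (4.1), $G_l\le2e^{-2c_2\sigma}G_{3-l}$. Since $EH\le1/r$, the probability is at most
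$$\Gamma G_l/r\le8\Gamma e^{-2c_2\sigma}/\omega=8Q^{-2}.$$

By (2.2), $r\ge c\,\omega e^{-(T+Y)^2}\ge e^{-Ct^2}$, uniformly in $s$. So there is $n\le\exp(C_\eta\lambda^{2\kappa})$ with $(1-r)^n\le Q^{-2}$ for all $s\in K$. For all $k\ge n$,
$$E_s\,\mathcal E(\varphi_{M_k},s)\le(1+\eta/2)R_0(Q)+13BQ^{-2}.$$
Since $R_0(Q)\ge c/Q$ for $d\ge2$, the right side is less than $(1+\eta)R_0(Q)$ for large $Q$. ∎

## APPENDIX D. PROOF OF THEOREM 3

For bounded measurable $a$, write $\bar a(\theta)=E_\theta a(X)$. This function is continuous.

### 1. Sufficiency of (ii)

Let $F,G\subset\Theta$ be disjoint and closed, and let $D>1$. We claim that there are bounded $a,b\ge0$ with
$$\bar a>D\bar b\ \text{ on }F,\qquad \bar b>D\bar a\ \text{ on }G.\tag{D.1}$$
As $a,b\ge0$ vary, the functions equal to $\bar a-D\bar b$ on $F$ and to $\bar b-D\bar a$ on $G$ form a convex cone in $C(F\cup G)$. Suppose it contains no strictly positive function. The Hahn–Banach and Riesz theorems then give nonnegative measures $\mu$ on $F$ and $\nu$ on $G$, not both zero, with
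$$\int(\bar a-D\bar b)\,d\mu+\int(\bar b-D\bar a)\,d\nu\le0\qquad\text{for all }a,b\ge0 .$$
Hence $P_\mu\le DP_\nu$ and $P_\nu\le DP_\mu$. Both measures are therefore nonzero, and normalizing them contradicts (ii). This proves (D.1). By compactness, we may also add a small positive constant to $a$ and $b$.

Now put $f=\min_qf_q$. For each $q\ge2$, take $a_q,b_q$ satisfying (D.1) with $F=\{f_q=f\}$ and $G=\{f_q\ge f+\eta/2\}$. Scale all of them by one small factor. Let the machine go from $1$ to $q$ with probability $a_q(X)$, go from $q$ to $1$ with probability $b_q(X)$, and otherwise stay.

These transition probabilities and the holding probabilities are bounded below. The chain therefore converges uniformly in $\theta$ to its stationary law, which satisfies $\pi_\theta(q)/\pi_\theta(1)=\bar a_q/\bar b_q$.

Every state with $f_q(\theta)\ge f(\theta)+\eta/2$ has $\pi_\theta(q)\le1/D$. For $q\ge2$ this follows directly from (D.1). For $q=1$, some $q'\ge2$ is optimal at $\theta$, and $\pi_\theta(q')>D\pi_\theta(1)$. Taking $D$ and then $n$ large proves (i).

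### 2. Necessity of (ii)

Suppose $\mu,\nu$ have disjoint supports $F,G$ and satisfy $D^{-1}P_\nu\le P_\mu\le DP_\nu$. Choose a continuous $f_1$ equal to $0$ on $F$ and $1$ on $G$, and put $f_2=1-f_1$. Suppose (i) holds for an $\eta<1/2$ so small that $\eta'=\eta/(1-\eta)<1/D$.

Let $a(x)$ and $b(x)$ be the probabilities of the transitions $2\to1$ and $1\to2$. They cannot both vanish almost everywhere, since a constant state fails on $F$ or on $G$. The long-run frequency of state 1 is thus $\bar a/(\bar a+\bar b)$. Statement (i) gives $\bar b\le\eta'\bar a$ on $F$ and $\bar a\le\eta'\bar b$ on $G$. Hence
$$\int b\,dP_\mu\le\eta'\!\int a\,dP_\mu\le\eta'D\!\int a\,dP_\nu\le\eta'^2D\!\int b\,dP_\nu\le(\eta'D)^2\!\int b\,dP_\mu .$$
Since $\eta'D<1$, all these integrals vanish. Then $a=b=0$ almost everywhere, which is a contradiction. ∎
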